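\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A one-sided Dvoretzky--Milman theorem for pairwise almost orthogonal vectors and the universality of benign overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometrical analysis of the minimum $\ell_2$-norm interpolant rests on a Dvoretzky--Milman property: the low-variance parts of the $N$ design vectors are close to an orthogonal system. This property is usually derived from moment assumptions on all one-dimensional marginals. We ask what follows from the angle between just two independent design vectors.

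Let $\theta_1,\dots,\theta_N$ be i.i.d.\ unit vectors with $N\norm{\E\theta_1\theta_1^\top}_{op}\le\gamma\le1$, and suppose that $|\inr{\theta_1,\theta_2}|\le\eta$ outside an event of probability $N^{-2-\kappa}$, for some fixed $\kappa>0$. We prove that the smallest eigenvalue of their Gram matrix is at least the Bai--Yin value $(1-\sqrt\gamma)^2-o(1)$ as soon as $\eta=o(1/\sqrt{\log N})$, and that this threshold is sharp. No moment assumption is made, and the largest eigenvalue may diverge. We also show that benign overfitting needs only this lower half of the Dvoretzky--Milman theorem. The Gaussian rate of convergence therefore extends to designs whose overfitting part satisfies no norm equivalence and has an unbounded condition number.
\end{abstract}

\section{Introduction}

An estimator that fits noisy data exactly can still predict well. In linear regression, this \emph{benign overfitting} (BO) was established for the minimum $\ell_2$-norm interpolant in \cite{BLLT,TB}. Lecu\'e and Shang \cite{LS}, building on \cite{BMR}, gave it a geometrical explanation. The feature space splits into a small subspace, where the signal is estimated, and a large one, where the noise is absorbed. On the large subspace, the Dvoretzky--Milman (DM) theorem makes the Gram matrix of the data close to a multiple of the identity, and this multiple acts as a ridge penalty.

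The DM property concerns all linear combinations of $N$ vectors. Its simplest consequence is that any two of them are almost orthogonal. We study the converse. For deterministic vectors it fails badly: the $1+1/\eta$ vertices of a regular simplex have inner products $-\eta$ and sum to zero. For i.i.d.\ vectors, we show that the half of the DM property that BO needs does follow from a mild bound on the angles.

\subsection{The linear model and the minimum $\ell_2$-norm interpolant}
Let $X\in\R^p$ be a random vector such that $\Sigma=\E XX^\top$ is finite and invertible. We observe $y=\X\beta^*+\xi$, where the rows $X_1,\dots,X_N$ of $\X$ are independent copies of $X$ and $\E[\xi\xi^\top\mid\X]\preceq\sigma_\xi^2I_N$. The estimator is
\[
\hat\beta=\operatorname{argmin}\{\norm\beta_2:\X\beta=y\},
\]
and its error is measured by $\norm{\Sigma^{1/2}(\hat\beta-\beta^*)}_2$.

\subsection{Organization of the paper}
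The two main theorems close this introduction. Section~\ref{sec:tools} gives two elementary tools, Section~\ref{sec:approach} describes the three steps of the argument, and Section~\ref{sec:sharp} shows that the threshold is optimal. The tools are proved where they are stated, and everything else in the appendix.

\subsection{Notation}
Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$. As in \cite{LS}, $V_{1:k}$ is spanned by the top $k$ eigenvectors and $V_{k+1:p}$ is its orthogonal complement. The same subscripts denote the corresponding projections $P$ and the corresponding parts of $\Sigma$ and $\beta^*$. The effective rank is $r_k(\Sigma)=\Tr(\Sigma_{k+1:p})/\sigma_{k+1}$, and
\begin{equation}\label{eq:rate}
r_k^*=\max\Big\{\sigma_\xi\sqrt{\frac kN},\ \sigma_\xi\frac{\sqrt{N\Tr(\Sigma_{k+1:p}^2)}}{\Tr(\Sigma_{k+1:p})},\ \norm{\Sigma_{k+1:p}^{1/2}\beta^*_{k+1:p}}_2,\ \norm{\Sigma_{1:k}^{-1/2}\beta^*_{1:k}}_2\frac{\Tr(\Sigma_{k+1:p})}N\Big\}.
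\end{equation}
For unit vectors $\theta_1,\dots,\theta_n$, we write $G=(\inr{\theta_i,\theta_j})_{i,j}$, $H=G-I_n$ and
\[
\Phi(v)=v^\top Hv=\sum_{i\ne j}v_iv_j\inr{\theta_i,\theta_j}=\Big\|\sum_iv_i\theta_i\Big\|_2^2-\norm v_2^2 .
\]
The vector $v_S$ equals $v$ on $S$ and $0$ elsewhere. We set $x_+=\max(x,0)$ and $x_-=(-x)_+$, and apply these functions to symmetric matrices through the spectrum. The value of a constant $C$ may change from line to line. No constant depends on $p$.

\begin{Definition}
A family of unit vectors is \emph{$\eta$-orthogonal} if $|\inr{\theta_i,\theta_j}|\le\eta$ for all $i\ne j$. A probability measure $\mu$ on the unit sphere is \emph{$(\eta,\delta)$-incoherent} if $\mu^{\otimes2}\{(x,x'):|\inr{x,x'}|>\eta\}\le\delta$.
\end{Definition}

\subsection{Two kinds of earlier results}
For a Gaussian design, $r_k^*$ is the exact order of the error of $\hat\beta$ when $k$ is the first index with $r_k(\Sigma)\ge bN$, for a suitable constant $b$, and $k\lesssim N$ \cite{LS}. Beyond Gaussian vectors, two kinds of assumptions are known to give the DM property. The first controls all marginals. The following theorem adapts a method of Bartl and Mendelson \cite{BM}.

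\begin{Theorem}[\cite{LS}]\label{th:LS}
Let $Z_1,\dots,Z_N$ be i.i.d.\ symmetric vectors with covariance $\Gamma$. Suppose that $\max_i|\norm{Z_i}_2^2/\Tr\Gamma-1|\le\delta<1/2$ with probability $1-\alpha$, and that $\norm{\inr{Z_1,v}}_{L_q}\le Lq^{1/a}\norm{\inr{Z_1,v}}_{L_2}$ for all $v$ and all $2\le q\le R\log(eN)$. If $N\le c\Tr\Gamma/\norm\Gamma_{op}$, then with probability at least $1-\alpha-N^{-c}$ all singular values of $[Z_1|\cdots|Z_N]$ lie between $(1-2\delta)\sqrt{\Tr\Gamma}$ and $(1+2\delta)\sqrt{\Tr\Gamma}$. Here $c>0$ depends on the parameters of the assumptions.
\end{Theorem}

The number of moments can be lowered \cite{GLPT,Tik,TB,GLS}, and there are versions for other norms \cite{ALSS}. The Euclidean results still need an $L_q$--$L_2$ equivalence for some $q>2$, which excludes sparse features. They are two-sided, and the risk bounds of \cite{TB,LS} use both sides.

The second kind of assumption controls only inner products. Given $n$ fixed $\eta$-orthogonal vectors with Gram matrix $G$, a random subfamily of size $N$ is well conditioned if $\eta\lesssim1/\log n$ and $N\norm G_{op}/n\lesssim1/\log n$ \cite{TroppNorms,CD}. For bounded $G$, the random paving theorem of Bourgain and Tzafriri \cite{BT,TroppPaving} removes the second logarithm when $\eta\le(\log n)^{-1-\eps}$. Bounds for i.i.d.\ vectors based on the noncommutative Khintchine inequality also lose logarithmic factors \cite{Ver,KRM}.

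For random subfamilies, the order $1/\log n$ cannot be improved, even for the smallest eigenvalue. Take an orthogonal sum of simplices with $c\log n$ vertices each, and keep every vector with a fixed probability. If $c$ is small, some simplex survives entirely.

\subsection{Questions}
The last example does not come from an i.i.d.\ sample of an incoherent law: drawing from that family with replacement would produce repeated vectors. This suggests two questions.
\begin{itemize}
\item Suppose that $N$ is below the Dvoretzky dimension.
\begin{center}
How close to orthogonal must two independent copies of a random vector be\\ for $N$ copies to be uniformly linearly independent?
\end{center}
\item A bound on the angles allows clusters of positively correlated vectors, and these create large eigenvalues.
\begin{center}
Does BO at the Gaussian rate need the upper half of the DM theorem?
\end{center}
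\end{itemize}

\subsection{Our contribution}
\begin{itemize}
\item The answer to the first question is $1/\sqrt{\log N}$. Below this level the lower DM bound holds with the sharp constant (Theorem~\ref{th:main}). Above it, the smallest eigenvalue can be arbitrarily small (Theorem~\ref{th:sharp}). To our knowledge, no earlier criterion of this type goes beyond the level $1/\log N$.
\item The answer to the second question is no. We obtain the rate $r_k^*$ with two moments on the design and on the noise, in situations where the largest eigenvalue diverges (Theorem~\ref{th:BO}).
\item The main new ingredient is a lower-tail inequality for $\norm{\sum_iv_i\theta_i}_2$ that uses only the law of one angle (Proposition~\ref{pr:tail}).
\end{itemize}
It is known in other settings that a lower bound can be much cheaper than an upper bound. Examples are Gaussian sections of convex bodies \cite{KV} and tall matrices with independent rows \cite{KM}. Those arguments do not apply here. The vectors are not Gaussian, and $\norm{\sum_iv_i\theta_i}_2^2$ is not a sum of independent nonnegative terms.

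\subsection{Our main geometrical result}

\begin{Theorem}\label{th:main}
For all $\kappa,\eps\in(0,1]$ there are constants $C$ and $N_0$ with the following property. Let $N\ge N_0$ and $\eta\ge(\log N)^{-3/4}$. Let $\theta_1,\dots,\theta_N$ be i.i.d.\ unit vectors whose law is $(\eta,N^{-2-\kappa})$-incoherent, and suppose that $N\norm{\E\theta_1\theta_1^\top}_{op}\le\gamma\le1$. Then, with probability at least $1-N^{-\kappa/2}$,
\begin{equation}\label{eq:main}
\lambda_{\min}(G)\ \ge\ (1-\sqrt\gamma)^2-\eps\sqrt\gamma-C\eta\sqrt{\log N}.
\end{equation}
\end{Theorem}

The number $1/\norm{\E\theta_1\theta_1^\top}_{op}$ is the effective rank, which is the Dvoretzky dimension up to a constant \cite{LS}. The condition $\gamma\le1$ is therefore the DM regime. The lower bound on $\eta$ is harmless, since incoherence is preserved when $\eta$ increases. If $\eta\sqrt{\log N}\to0$, we get $\lambda_{\min}(G)\ge(1-\sqrt\gamma)^2-o(1)$ in probability. This is the Bai--Yin limit \cite{BY}, attained by the uniform law on the sphere in dimension $N/\gamma$.

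\subsection{Our main statistical result}
Write $Z=P_{k+1:p}X$, $Z_i=P_{k+1:p}X_i$ and $T=\Tr(\Sigma_{k+1:p})$.

\begin{Theorem}\label{th:BO}
For all $\kappa\in(0,1]$ and $L\ge1$ there are constants $c_0=c_0(\kappa)>0$, $C=C(L)$ and $N_0=N_0(\kappa,L)$ with the following property. Let $N\ge N_0$, $k\le N/(256L^2)$ and $r_k(\Sigma)\ge8L^2N$. Assume that:
\begin{itemize}
\item[a)] $\alpha:=\bP(\min_{i\le N}\norm{Z_i}_2<\sqrt T/L)\le1/2$;
\item[b)] the law of $Z/\norm Z_2$, given $\norm Z_2\ge\sqrt T/L$, is $(c_0/\sqrt{\log N},\,N^{-2-\kappa})$-incoherent;
\item[c)] $\norm{\inr{X,v}}_{L_2}\le L\norm{\inr{X,v}}_{L_1}$ for all $v\in V_{1:k}$.
\end{itemize}
Then there is an event $\Omega$, depending only on $\X$ and of probability at least $1-\alpha-N^{-\kappa/3}$, on which $\X$ has rank $N$, and such that
\[
\E\big[\norm{\Sigma^{1/2}(\hat\beta-\beta^*)}_2^2\,\one_\Omega\big]\le C(r_k^*)^2 .
\]
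\end{Theorem}

Assumption b) is much weaker than the moment assumption of Theorem~\ref{th:LS}. Suppose that the marginals of $Z$ satisfy an $L_q$--$L_2$ equivalence with constant $L$. Applying it twice gives
\[
\E|\inr{Z_1,Z_2}|^q\le L^{2q}\Tr(\Sigma_{k+1:p}^2)^{q/2}\le L^{2q}T^qN^{-q/2}.
\]
If $q>4$, Markov's inequality yields b) for some $\kappa>0$, even with a negative power of $N$ in place of $c_0/\sqrt{\log N}$.

Assumption b) also covers sparse features. It holds if $Z$ is the one-hot encoding of $m\gg\sqrt{\log N}$ categorical variables, and two independent records agree on a bounded number of them with probability $1-N^{-2-\kappa}$.

\section{Two elementary tools}\label{sec:tools}

\subsection{A decorrelation lemma}
An incoherent law puts little mass far from any equator. If $\mu$ is $(\eta,\delta)$-incoherent and $u$ is a unit vector, then
\begin{equation}\label{eq:cap}
\mu\{x:|\inr{x,u}|>\sqrt{2\eta}\}\le\sqrt{\delta/\eta}.
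\end{equation}
To see this, call the set $E$ and put $w=\int_E\sgn\inr{x,u}\,x\,d\mu(x)$. Then
\[
2\eta\mu(E)^2\le\norm w_2^2\le\iint_{E\times E}|\inr{x,x'}|\,d\mu(x)\,d\mu(x')\le\eta\mu(E)^2+\delta .
\]
The next lemma extends such a bound from fixed directions to vectors that carry limited information about $x$.

\begin{Lemma}\label{le:decor}
Let $(x,y)$ be a random pair in which $x$ is a unit vector. Suppose that its law has a density $r\le e^{2b}$ with respect to the product of its marginals, where $b\ge1$, and let $\mathcal I=\E\log r(x,y)$ be the mutual information. Suppose that $\bP(|\inr{x,u}|>a)\le\delta$ for every unit vector $u$. Let $Y=Y(y)$ be a vector with $\norm Y_2\le R$, and let $g=\E[Y\mid x]$. Then
\[
\E|\inr{x,g}|\le a\,\E\norm g_2+a\sqrt{\frac{(\mathcal I+2)\,\E\norm Y_2^2}{b}}+4Rb^2e^{3b}\delta .
\]
\end{Lemma}

\begin{proof}
Given $x$, draw $y_1,y_2,\dots$ independently from the conditional law of $y$. Put
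\[
c_t=1+(\log r(x,y_t))_+,\qquad S_j=\sum_{t\le j}Y(y_t),\qquad \tau=\min\{j:c_1+\dots+c_j\ge b\}.
\]
Then $\tau\le2b$. The law of $(x,y_1,\dots,y_j)$ has density $\prod_{t\le j}r(x,y_t)$ with respect to the product of its marginals, and this density is at most $e^{3b}$ on $\{\tau=j\}$. Under the product measure, $x$ is independent of $S_j$. Summing over $j$, the event $\mathcal B=\{|\inr{x,S_\tau}|>a\norm{S_\tau}_2\}$ has probability at most $2be^{3b}\delta$.

Let $\bar\tau=\E[\tau\mid x]\ge1$. Wald's identities, applied given $x$, yield
\[
\E[S_\tau\mid x]=\bar\tau g,\qquad \E[\norm{S_\tau-\tau g}_2^2\mid x]\le\bar\tau\,\E[\norm Y_2^2\mid x],\qquad \bar\tau\,\E[c_1\mid x]\ge b .
\]
Since $|\inr{x,S_\tau}|\le a\norm{S_\tau}_2+2bR\one_{\mathcal B}$, it follows that
\[
|\inr{x,g}|\le a\norm g_2+a\sqrt{\E[\norm Y_2^2\mid x]\,\E[c_1\mid x]/b}+2bR\,\bP(\mathcal B\mid x).
\]
Take expectations and use Cauchy--Schwarz. Finally, $\E c_1\le\mathcal I+2$ because $r(\log r)_-\le1$.
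\end{proof}

\subsection{A random partition of a graph}
Consider a graph on a finite ordered set $I$. For $A\subset I$ and $i\in I\setminus A$, let $\varphi_A(i)$ be the smallest vertex in the connected component of $i$ in the graph induced on $A\cup\{i\}$. The level sets of $\varphi_A$ form a partition of $I\setminus A$. The next lemma says that this partition cuts few edges. It is a vertex analogue of the sampling lemma of Karger, Klein and Tarjan \cite{KKT}.

\begin{Lemma}\label{le:graph}
\emph{(i)} If a level set $S$ of $\varphi_A$ has at least two elements, there is a connected set $E\subset A$ in which every vertex of $S$ has a neighbour.

\emph{(ii)} If $A$ is a uniformly random subset of $I$, then for every $j\in I$,
\[
\E\,\#\{i:\ i\text{ is adjacent to }j,\ \ i,j\notin A,\ \ \varphi_A(i)<\varphi_A(j)\}\le1/2 .
\]
\end{Lemma}

\begin{proof}
(i) Since $\varphi_A(i)\in A\cup\{i\}$, the common value on $S$ belongs to $A$. Take for $E$ its component in the graph induced on $A$.

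(ii) Suppose that $i$ is counted for $A$, and put $A'=A\cup\{i,j\}$. In the graph induced on $A'$, the smallest vertex of the component of $j$ is $o=\varphi_A(i)$. Every path from $j$ to $o$ in this graph contains $i$, since otherwise $\varphi_A(j)\le o$. A shortest such path contains only one neighbour of $j$. Hence $A'$ determines $i$, and then $A$. There are $2^{|I|-1}$ sets $A'$ containing $j$, so there are at most $2^{|I|-1}$ pairs $(A,i)$.
\end{proof}

\section{The approach: from one linear combination to all of them}\label{sec:approach}

\subsection{One linear combination}
For an $\eta$-orthogonal family, the trivial bound is $\Phi(v)\ge-\eta\norm v_1^2$, and the simplex nearly attains it. For a sample from an incoherent law, one of the two factors $\norm v_1$ can be replaced by $\norm v_\infty$.

\begin{Proposition}\label{pr:tail}
There is an absolute constant $C$ with the following property. Let $b\ge1$, $m\le b$ and $e^{-b}\le\eta\le1$. Let $\theta_1,\dots,\theta_m$ be i.i.d.\ with a symmetric $(\eta,e^{-20b})$-incoherent law. Then, for every $v\in\R^m$ and $t\ge b$,
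\[
\bP\Big((\theta_i)\text{ is $\eta$-orthogonal and }\ \Phi(v)<-C\Big[\norm v_2^2\sqrt{\frac{\eta t}b}+\norm v_1\norm v_\infty\frac{\eta t}b\Big]\Big)\le e^{-t}.
\]
\end{Proposition}

To prove it, we tilt the sample towards small values of $\norm{\sum_iv_i\theta_i}_2$ and reveal the vectors one at a time. The sum can be short only if the later vectors cancel a part of each $\theta_i$. By Lemma~\ref{le:decor}, this takes more information about $\theta_i$ than the tilt provides.

\subsection{All combinations of logarithmically many vectors}
We apply Proposition~\ref{pr:tail} with $b$ and $t$ of order $\log n$, where $n$ is the sample size. This is far too little for a union bound over all supports of size $\log n$. However, the graph of non-negligible inner products has polylogarithmic degrees, so it has few small connected sets. Lemma~\ref{le:graph} reduces an arbitrary support to pieces attached to such sets.

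\begin{Proposition}\label{pr:sparse}
For all $\kappa\in(0,1]$ and $K\ge1$ there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $(\log n)^{-3/4}\le\eta\le1$. Let $\theta_1,\dots,\theta_n$ be i.i.d.\ with an $(\eta,n^{-2-\kappa})$-incoherent law, and suppose that $n\norm{\E\theta_1\theta_1^\top}_{op}\le(\log n)^K$. Then, with probability at least $1-2n^{-\kappa}$, every $v\in\R^n$ with at most $K\log n$ nonzero coordinates satisfies
\[
\Phi(v)\ge-C\eta\sqrt{\log n}\,\norm v_2^2 .
\]
\end{Proposition}

\subsection{All combinations}
We regard the $N$ vectors as a random subfamily of a slightly larger sample, which puts us in the setting of \cite{BT,TroppNorms}. Estimates of the operator norm are of no use, because $H$ may have very large positive eigenvalues. The next statement involves only the negative part of $H$. For $\omega\subset\{1,\dots,n\}$, let $H_\omega$ be obtained from $H$ by setting to zero the rows and columns outside $\omega$.

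\begin{Proposition}\label{pr:select}
Let $\theta_1,\dots,\theta_n$ be deterministic unit vectors, let $s\ge3$ be an integer, and let $\zeta\ge0$. Suppose that $\Phi(v)\ge-\zeta\norm v_2^2$ for every $v$ with at most $s$ nonzero coordinates. Let $\omega$ contain each index independently with probability $\delta\in(0,1)$. Then
\[
\E\Tr\big[(H_\omega)_-^{\,s}\big]\le nh^{s-2},\qquad\text{where}\quad h=1-\Big(1-\delta-3\zeta-\sqrt{\delta\norm G_{op}}\Big)_+^2 .
\]
\end{Proposition}

\subsection{Why the lower half is enough for BO}
In \cite{LS}, the upper DM bound guarantees that the self-induced ridge penalty is not too large. We replace it by an upper bound on the $\ell_2\to\ell_1$ norm of the design on $V_{k+1:p}$, which holds for every distribution. We combine this with a small-ball lower bound in $\ell_1$ on $V_{1:k}$, in the manner of \cite{KM}.

\section{Optimality of the threshold}\label{sec:sharp}

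\begin{Theorem}\label{th:sharp}
Fix $\gamma\in(0,1]$ and $z>0$, and put $\zeta^2=1000\,z\log(e+z/\gamma)$. For every large $N$ there is a $(\zeta/\sqrt{\log N},\,N^{-3})$-incoherent law such that $N\norm{\E\theta_1\theta_1^\top}_{op}\le\gamma$ and, with probability tending to one, the Gram matrix of $N$ independent copies satisfies
\[
\lambda_{\min}(G)\le\frac1{1+\sqrt z}\qquad\text{and}\qquad\lambda_{\max}(G)\ge(\log N)^{1/3}.
\]
\end{Theorem}

Three choices of $z$ are of interest.
\begin{itemize}
\item Take $z$ large. However small $\gamma$ is, $\lambda_{\min}(G)$ can be arbitrarily small once $\eta\sqrt{\log N}$ is a large enough constant.
\item Take $z=25\gamma$ with $\gamma\le1/400$. Then $\zeta$ is a constant multiple of $\sqrt\gamma$, and $\lambda_{\min}(G)\le1-4\sqrt\gamma$. So the last term of \eqref{eq:main} cannot be replaced by $o(\eta\sqrt{\log N})$.
\item Take $z$ small. Theorem~\ref{th:main} applies, yet the condition number diverges. In the construction, some marginals are nonzero only with probability $N^{-1+o(1)}$, so no $L_q$--$L_2$ equivalence with $q>2$ holds with a bounded constant. For small $\gamma$, Theorem~\ref{th:BO} still covers designs that have this vector as their part on $V_{k+1:p}$.
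\end{itemize}
The exponent $2$ in $N^{-2-\kappa}$ is optimal as well. Let $\theta$ be uniform on about $N^{2-\kappa}$ orthonormal vectors, with $0<\kappa<1$. Then $N\norm{\E\theta\theta^\top}_{op}\to0$, but with probability tending to one the sample contains a repeated vector.

\section{Conclusion}
\begin{itemize}
\item The two halves of the DM theorem for ellipsoids behave differently. The upper half is destroyed by clusters of positively correlated vectors. The lower half survives until $\eta\approx1/\sqrt{\log N}$. At that level, one vector can be approximated by a combination of about $\log N$ others.
\item BO at the Gaussian rate uses only the lower half. On the overfitting subspace, it is enough to control the effective rank, the length of one design vector, and the angle between two of them.
\item The threshold is sharp for the smallest eigenvalue. We do not claim that it is sharp for the risk, which can tolerate a few small eigenvalues. We do not know whether Theorem~\ref{th:BO} holds with a small constant in place of $c_0/\sqrt{\log N}$, nor whether $N^{-2-\kappa}$ can be relaxed to $o(N^{-2})$.
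\end{itemize}

\appendix

\section{Proof of Proposition~\ref{pr:tail}}
Let $\mu$ be the law of $\theta_1$. By homogeneity we assume $\norm v_2=1$, so that $\norm v_1\le\sqrt b$. Put
\[
\hat k(x,x')=\inr{x,x'}\one\{|\inr{x,x'}|\le\eta\},\qquad\hat\Phi=\sum_{i\ne j}v_iv_j\hat k(\theta_i,\theta_j),\qquad\psi(\lambda)=\log\E e^{-\lambda\hat\Phi}.
\]
On $\eta$-orthogonal families, $\hat\Phi=\Phi(v)$. The kernel $\hat k$ is odd in each variable and $\mu$ is symmetric, so $\psi'(0)=0$. By convexity, $\psi'\ge0$ on $\R_+$. As in the Herbst argument \cite{BLM}, we bound $\psi'$. Fix
\[
0\le\lambda\le\lambda_0:=\frac b{4\eta\norm v_1\norm v_\infty},
\]
and let $\E_\lambda$ denote expectation under the law $e^{-\lambda\hat\Phi-\psi(\lambda)}\mu^{\otimes m}$. Then $\psi'(\lambda)=-\E_\lambda\hat\Phi$.

\subsection{Conditional laws under the tilt}
Let $h_i=2v_i\sum_{j\ne i}v_j\hat k(\theta_i,\theta_j)$. Then $\sum_ih_i=2\hat\Phi$ and $|\lambda h_i|\le b/2$. Given all the other vectors, $\theta_i$ has density
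\[
\rho_i=\frac{e^{-\lambda h_i}}{\int e^{-\lambda h_i}\,d\mu(\theta_i)}
\]
with respect to $\mu$. The denominator is at most $e^{b/2}$, and it is at least $1$ by symmetry and Jensen's inequality. With $d_i=\E_\lambda\log\rho_i$, we therefore have
\begin{equation}\label{eq:rho}
e^{-b}\le\rho_i\le e^{b/2},\qquad\sum_id_i\le2\lambda\psi'(\lambda).
\end{equation}
The density of $\theta_i$ given any subfamily of the other vectors is an average of the densities $\rho_i$, so it obeys the same two bounds. In particular, each pair $(\theta_i,\theta_j)$ has density at most $e^b$, and
\begin{equation}\label{eq:trunc}
|\E_\lambda\hat\Phi-\E_\lambda\Phi(v)|\le\norm v_1^2\,e^be^{-20b}\le\eta .
\end{equation}

Let $\mathcal F_i=\sigma(\theta_1,\dots,\theta_i)$, and let $\bar\rho_i$ be the density of $\theta_i$ given $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$, consider the pair $x=\theta_i$, $y=(\theta_j)_{j>i}$. It has three properties.
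\begin{itemize}
\item Its density with respect to the product of its marginals is $\rho_i/\bar\rho_i\le e^{2b}$.
\item Its mutual information has expectation $d_i-\E_\lambda\log\bar\rho_i\le d_i$.
\item By \eqref{eq:cap}, for every unit vector $u$, the event $|\inr{x,u}|>\sqrt{2\eta}$ has conditional probability at most $e^{b/2}\sqrt{e^{-20b}/\eta}\le e^{-9b}$.
\end{itemize}

\subsection{A martingale decomposition}
Let $W=\sum_iv_i\theta_i$ and $D_i=\E_\lambda[W\mid\mathcal F_i]-\E_\lambda[W\mid\mathcal F_{i-1}]$. Put
\[
Y_i=W-v_i\theta_i-\E_\lambda[W\mid\mathcal F_{i-1}],\qquad g_i=\E_\lambda[Y_i\mid\mathcal F_i]=D_i-v_i\theta_i .
\]
The increments $D_i$ are orthogonal, and $\norm{D_i}_2^2\ge v_i^2+2v_i\inr{\theta_i,g_i}$. Hence
\begin{equation}\label{eq:mart}
1+\E_\lambda\Phi(v)=\E_\lambda\norm W_2^2\ge\sum_i\E_\lambda\norm{D_i}_2^2\ge1-2\sum_i|v_i|\,\E_\lambda|\inr{\theta_i,g_i}| .
\end{equation}
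Suppose that $\E_\lambda\Phi(v)\le0$. Then $\sum_i\E_\lambda\norm{D_i}_2^2\le\E_\lambda\norm W_2^2\le1$. This gives
\[
\E_\lambda\norm{Y_i}_2^2\le4\qquad\text{and}\qquad\sum_i|v_i|\,\E_\lambda\norm{g_i}_2\le2 .
\]
Given $\mathcal F_{i-1}$, the vector $Y_i$ is a function of $(\theta_j)_{j>i}$, and $\norm{Y_i}_2\le2\sqrt b$. We apply Lemma~\ref{le:decor} conditionally on $\mathcal F_{i-1}$, and then Cauchy--Schwarz:
\[
\E_\lambda|\inr{\theta_i,g_i}|\le\sqrt{2\eta}\Big(\E_\lambda\norm{g_i}_2+2\sqrt{(d_i+2)/b}\Big)+8b^{5/2}e^{-6b}.
\]
Insert this in \eqref{eq:mart}. Using \eqref{eq:rho}, \eqref{eq:trunc}, $m\le b$ and $b^3e^{-6b}\le\eta$, we obtain
\[
\psi'(\lambda)\le17\eta+4\sqrt{2\eta}\Big(1+\sqrt{2+2\lambda\psi'(\lambda)/b}\Big).
\]
By \eqref{eq:trunc}, this inequality also holds when $\E_\lambda\Phi(v)>0$.

\subsection{End of the proof}
Solving for $\psi'$ gives $\psi'(\lambda)\le C(\sqrt\eta+\eta\lambda/b)$ on $[0,\lambda_0]$. The same bound then holds for $\psi(\lambda)/\lambda$. By Markov's inequality, $\hat\Phi<-(\psi(\lambda)+t)/\lambda$ with probability at most $e^{-t}$. Take $\lambda=\min(\lambda_0,\sqrt{bt/\eta})$. Since $t\ge b$,
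\[
\frac{\psi(\lambda)+t}\lambda\le C\sqrt{\frac{\eta t}b}+4\norm v_1\norm v_\infty\frac{\eta t}b,
\]
which proves the proposition.\qed

\section{Proof of Proposition~\ref{pr:sparse}}
Multiplying the $\theta_i$ by independent random signs changes neither the assumptions nor the conclusion. We may therefore assume that their law $\mu$ is symmetric. In this section, constants depend on $\kappa$ and $K$, and $n$ is large. Put
\[
\ell=\log n,\qquad s=K\ell,\qquad m=\lfloor\ell/\log\ell\rfloor,\qquad a=\sqrt s/m,\qquad D=\ell^{K+4}.
\]
Call two unit vectors $x,x'$ adjacent if $|\inr{x,x'}|>\ell^{-2}$. This defines a random graph on $\{1,\dots,n\}$. By Markov's inequality, the set of vectors adjacent to any fixed unit vector has $\mu$-measure at most $D/n$.

\subsection{The stochastic event}
Call a set $S$ \emph{attached} if there is a nonempty connected set $E$, disjoint from $S$, such that $|E|+|S|\le m$ and every vertex of $S$ has a neighbour in $E$. We show that, with probability at least $1-2n^{-\kappa}$, the sample is $\eta$-orthogonal and
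\begin{equation}\label{eq:attached}
\Phi(w)\ge-C\big(\sqrt\eta\,\norm w_2^2+\eta\norm w_1\norm w_\infty\big)
\end{equation}
for every $w\in a\{-m,\dots,m\}^n$ whose support is attached.

The sample fails to be $\eta$-orthogonal with probability at most $n^{-\kappa}$. Now fix disjoint nonempty sets $E$ and $S$ with $|E|+|S|\le m$, and a vector $w$ in the grid with support $S$. Summing over spanning trees, $E$ is connected with probability at most $m^{|E|}(D/n)^{|E|-1}$.

Condition on $(\theta_i)_{i\in E}$, and let $U$ be the set of unit vectors adjacent to one of them. This set is symmetric, and $\mu(U)\le mD/n$. The symmetric probability measure
\[
\mu'=\frac{\mu|_U+\mu/n}{\mu(U)+1/n}
\]
satisfies $\mu'\le2n\mu$ and $\mu|_U\le(2mD/n)\mu'$. By the first inequality, $\mu'$ is $(\eta,4n^{-\kappa})$-incoherent. So Proposition~\ref{pr:tail} applies to $\mu'$, with $b=\kappa\ell/40$ and $t=(K+10)\ell$. By the second inequality, for a suitable $C$, the conditional probability that $(\theta_i)_{i\in S}$ lies in $U$, is $\eta$-orthogonal and violates \eqref{eq:attached} is at most $(2mD/n)^{|S|}e^{-t}$.

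For given sizes of $E$ and $S$, there are at most $n^{|E|+|S|}(2m+1)^{|S|}$ choices of $(E,S,w)$. The total probability is therefore at most
\[
m^2\,n\,(6m^2D)^m\,e^{-t}\le n^2\,\ell^{(K+7)m}\,e^{-t}\le1/n .
\]
From now on the sample is fixed and belongs to this event.

\subsection{Arbitrary supports of size at most $m$}
Let $w\in a\{-m,\dots,m\}^n$ have support $I$, with $|I|\le m$ and $\norm w_1\le\sqrt s$. Let $A$ be a uniformly random subset of $I$. Since $H$ has zero diagonal, $\E_A\Phi(w_{I\setminus A})=\Phi(w)/4$. We split $\Phi(w_{I\setminus A})$ according to the level sets of $\varphi_A$, computed in the graph induced on $I$.
\begin{itemize}
\item A level set is either a singleton, which contributes $0$, or attached, by Lemma~\ref{le:graph}(i). By \eqref{eq:attached}, the level sets together contribute at least $-C(\sqrt\eta\norm w_2^2+\eta\norm w_1\norm w_\infty)$.
\item Non-adjacent pairs in different level sets contribute at least $-\ell^{-2}\norm w_1^2\ge-K/\ell$.
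\item Adjacent pairs in different level sets contribute at least $-2\eta\norm w_\infty\sum_j|w_j|\nu_j$, where $\nu_j$ is the count in Lemma~\ref{le:graph}(ii). The expectation of this quantity is at least $-\eta\norm w_1\norm w_\infty$.
\end{itemize}
Therefore
\begin{equation}\label{eq:grid}
\Phi(w)\ge-C\big(\sqrt\eta\,\norm w_2^2+\eta\sqrt\ell\,\norm w_\infty+1/\ell\big).
\end{equation}

\subsection{End of the proof}
Let $v$ be a unit vector with at most $s$ nonzero coordinates, so that $\norm v_1\le\sqrt s$. We use Maurey's empirical method \cite{Pis}. Let $\chi_1,\dots,\chi_m$ be i.i.d., equal to $\sgn(v_i)e_i$ with probability $|v_i|/\sqrt s$ for each $i$, and to $0$ otherwise. The vector $w=a\sum_j\chi_j$ satisfies \eqref{eq:grid}. Since $\Phi(\chi_j)=0$ and $\E[a\chi_j]=v/m$,
\[
\E\Phi(w)=(1-1/m)\,\Phi(v).
\]
Each $|w_i|/a$ is binomial with mean $|v_i|/a$. So the nonnegative variables $|w_i|(|w_i|-a)$ have means at most $v_i^2$. It follows that
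\[
\E\norm w_2^2\le1+a\sqrt s\le C\log\ell,\qquad\E\norm w_\infty\le a+1\le2 .
\]
Taking expectations in \eqref{eq:grid} gives $\Phi(v)\ge-C(\sqrt\eta\log\ell+\eta\sqrt\ell+1/\ell)$. The middle term dominates because $\eta\ge\ell^{-3/4}$.\qed

\section{Proof of Proposition~\ref{pr:select}}
Let $M_q=\E\Tr[(H_\omega)_-^{\,q}]$. Since $H_\omega\succeq-I_n$, we have $M_2\le n$. It is enough to prove that $M_{q+1}\le hM_q$ for $2\le q\le s-1$.

Fix such a $q$. Put $f(x)=x_-^{q/2}$ and $F(\omega)=f(H_\omega)$, so that $\E\norm F_{HS}^2=M_q$. Let $\delta_i=\one\{i\in\omega\}$. We expand $F$ in the orthonormal Fourier--Walsh basis \cite[Chapter~8]{OD}:
\[
F=\sum_J\hat F(J)\prod_{i\in J}\frac{\delta_i-\delta}{\sqrt{\delta(1-\delta)}}.
\]

\subsection{The average degree of $F$}
Let $i\in\omega$ and $F'=F(\omega\setminus\{i\})$. A unit eigenvector $u$ of $H_{\omega\setminus\{i\}}$ with eigenvalue $\lambda\ne0$ is supported in $\omega\setminus\{i\}$, so $u^\top H_\omega u=\lambda$. Since $f$ is convex, Jensen's inequality gives $u^\top Fu\ge f(\lambda)$. Hence $\Tr(FF')\ge\Tr(F'^2)$.

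The function $\phi=f^2$ is convex and $C^1$. Therefore $\Tr\phi(\cdot)$ is convex on symmetric matrices, with gradient $\phi'(\cdot)$. Combining the two facts,
\[
\norm{F-F'}_{HS}^2\le\Tr\phi(H_\omega)-\Tr\phi(H_{\omega\setminus\{i\}})\le\Tr\big[\phi'(H_\omega)(H_\omega-H_{\omega\setminus\{i\}})\big].
\]
Because $H$ has zero diagonal, $\sum_{i\in\omega}(H_\omega-H_{\omega\setminus\{i\}})=2H_\omega$. Also, $x\phi'(x)=q\phi(x)$. Therefore
\begin{equation}\label{eq:degree}
\sum_J|J|\,\norm{\hat F(J)}_{HS}^2=(1-\delta)\,\E\sum_{i\in\omega}\norm{F(\omega)-F(\omega\setminus\{i\})}_{HS}^2\le2qM_q .
\end{equation}

\subsection{Splitting the rows of $F$}
The $i$-th row of $F$ vanishes when $i\notin\omega$. It thus equals $\delta_ig_i$, where $g_i$ does not depend on $\delta_i$. Write $F=F^0+F^1$, where $F^0$ has rows $\delta g_i$ and $F^1$ has rows $(\delta_i-\delta)g_i$. Then
\[
\E\norm{F^0}_{HS}^2=\delta M_q,\qquad\E\norm{F^1}_{HS}^2=(1-\delta)M_q .
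\]
Moreover, $\hat F^1(J)$ is obtained from $\hat F(J)$ by setting to zero the rows outside $J$. So its columns are supported in $J$.

Let $v$ be supported in $J$. If $|J|>s$, averaging the assumption over the $s$-element subsets of $J$ gives $\Phi(v)\ge-\zeta\frac{|J|-1}{s-1}\norm v_2^2$. In all cases, $\Phi(v)\ge-\zeta(1+\frac{|J|}{s-1})\norm v_2^2$. By Parseval's identity and \eqref{eq:degree},
\[
\E\norm{G^{1/2}F^1}_{HS}^2\ge(1-\delta)M_q-\zeta\sum_J\Big(1+\frac{|J|}{s-1}\Big)\norm{\hat F(J)}_{HS}^2\ge(1-\delta-3\zeta)M_q .
\]
We also have $\E\norm{G^{1/2}F^0}_{HS}^2\le\delta\norm G_{op}M_q$, and
\[
\E\norm{G^{1/2}F}_{HS}^2=\E\Tr\big[F^2+FH_\omega F\big]=M_q-M_{q+1}.
\]
The triangle inequality, together with $\sqrt{x_+}\ge x$ for $x\le1$, now gives
\[
\sqrt{M_q-M_{q+1}}\ge\Big(1-\delta-3\zeta-\sqrt{\delta\norm G_{op}}\Big)\sqrt{M_q}.
\]
Hence $M_{q+1}\le hM_q$.\qed

\section{Proof of Theorem~\ref{th:main}}
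We use Rudelson's inequality in the following dimension-free form \cite[Lemma~1]{Oli}. There is an absolute constant $c>0$ such that, if $Y_1,\dots,Y_n$ are i.i.d.\ vectors with $\norm{Y_1}_2^2\le M$ and $\norm{\E Y_1Y_1^\top}_{op}\le1$, then for $0<t\le1$,
\begin{equation}\label{eq:rud}
\bP\Big(\Big\|\frac1n\sum_iY_iY_i^\top-\E Y_1Y_1^\top\Big\|_{op}\ge t\Big)\le(2n)^2e^{-cnt^2/M}.
\end{equation}
We may assume that $\eta\le1$, and $N$ is large throughout. Put
\[
\ell=\log N,\qquad n=\lceil N\ell^4\rceil,\qquad\delta=\Big(1+\frac1\ell\Big)\frac Nn,\qquad s=\Big\lceil\frac{3\ell}{\log(1+\eps/2)}\Big\rceil .
\]
Draw $n$ independent copies of $\theta_1$, with Gram matrix $G_n$. Draw an independent set $\omega$ as in Proposition~\ref{pr:select}.

The law of $\theta_1$ is $(\eta,n^{-2-2\kappa/3})$-incoherent, and $n\norm{\E\theta_1\theta_1^\top}_{op}\le2\ell^4$. Apply Proposition~\ref{pr:sparse} with $K=4/\log(1+\eps/2)\ge5$. With probability at least $1-2N^{-2\kappa/3}$, the assumption of Proposition~\ref{pr:select} holds with $\zeta=C\eta\sqrt\ell$. Next, apply \eqref{eq:rud} with $Y_i=\sqrt N\theta_i$ and $t=1/\ell$. With probability at least $1-1/N$,
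\[
\delta\norm{G_n}_{op}\le(1+1/\ell)(\gamma+1/\ell)\le\gamma+3/\ell .
\]
Recall that $\eta\sqrt\ell\ge\ell^{-1/4}$. On these two events, the number $h$ of Proposition~\ref{pr:select} therefore satisfies
\[
\delta\le h\le2\sqrt\gamma-\gamma+2\big(\delta+3\zeta+2\ell^{-1/2}\big)\le2\sqrt\gamma-\gamma+C\eta\sqrt\ell .
\]
By that proposition and Markov's inequality, $\norm{(H_\omega)_-}_{op}>(1+\eps/2)h$ with conditional probability at most $n\delta^{-2}N^{-3}\le1/N$. Otherwise, the smallest eigenvalue of the Gram matrix of $(\theta_i)_{i\in\omega}$ is at least $1-(1+\eps/2)h$, which is at least the right-hand side of \eqref{eq:main}.

Finally, Chernoff's inequality gives $|\omega|\ge N$ with probability at least $1-1/N$. Given such an $\omega$, the first $N$ selected vectors are i.i.d.\ copies of $\theta_1$. Passing to a subfamily does not decrease the smallest eigenvalue. The failure probabilities add up to less than $N^{-\kappa/2}$.\qed

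\section{Proof of Theorem~\ref{th:BO}}
Subscripts $1$ and $2$ stand for $1{:}k$ and $k+1{:}p$. Let $\X_1$ and $\X_2$ be the restrictions of $\X$ to the two subspaces. Put $G_2=\X_2\X_2^\top$ and $J=\{i:\norm{Z_i}_2\le4L\sqrt T\}$.

\subsection{The stochastic event}
Let $\Omega$ be the event on which the following three properties hold:
\begin{enumerate}
\item $G_2\succeq\frac T{8L^2}I_N$;
\item $M:=\sup_{\norm u_2\le1}\sum_{i\in J}|\inr{Z_i,u}|\le4\sqrt{NT}$;
\item $\sum_{i\in J}|\inr{X_i,v}|\ge\frac N{4L}\norm{\Sigma^{1/2}v}_2$ for all $v\in V_{1:k}$.
\end{enumerate}
The symmetrization, contraction, Efron--Stein and bounded differences inequalities used below can be found in \cite{BLM}.

\emph{Property 1.} Condition on $\min_i\norm{Z_i}_2\ge\sqrt T/L$. The vectors $\theta_i=Z_i/\norm{Z_i}_2$ are then i.i.d.\ with the law in b). By a), $N\norm{\E\theta_1\theta_1^\top}_{op}\le2L^2N\sigma_{k+1}/T\le1/4$. Apply Theorem~\ref{th:main} with $\gamma=1/4$ and $\eps=1/8$. If $c_0$ is small enough, it gives $\lambda_{\min}(G)\ge3/16-Cc_0\ge1/8$. So Property~1 fails with probability at most $\alpha+N^{-\kappa/2}$.

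\emph{Property 2.} By symmetrization and contraction, $\E M\le N\sqrt{\sigma_{k+1}}+2\sqrt{NT}\le3\sqrt{NT}$. Deleting the $i$-th term lowers $M$ by at most the value of that term at a maximizer $u$. The squares of these values sum to at most $4L\sqrt T\,M$. The Efron--Stein inequality then gives $\operatorname{Var}M\le12LT\sqrt N$. So Property~2 fails with probability at most $12L/\sqrt N$.

\emph{Property 3.} For $v\in V_{1:k}$ with $\norm{\Sigma^{1/2}v}_2=1$, let
\[
f_v(X)=\min(|\inr{X,v}|,L)\,\one\{\norm Z_2\le4L\sqrt T\}.
\]
We have $(x-L)_+\le x^2/(4L)$ and $\bP(\norm Z_2>4L\sqrt T)\le(4L)^{-2}$. With c) and Cauchy--Schwarz, this gives $\E f_v\ge\frac1L-\frac1{4L}-\frac1{4L}=\frac1{2L}$. By symmetrization and contraction,
\[
\E\sup_v\sum_i\big(\E f_v-f_v(X_i)\big)\le2\sqrt{Nk}\le\frac N{8L}.
\]
By the bounded differences inequality, Property~3 fails with probability at most $e^{-N/(32L^4)}$.

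Hence $\bP(\Omega)\ge1-\alpha-N^{-\kappa/3}$ for large $N$. Property~1 implies that $\X$ has rank $N$. In the rest of the proof we work on $\Omega$.

\subsection{The estimation component}
Consider the operator $Q=\X_1^\top G_2^{-1}\X_1$ on $V_{1:k}$. For $v\in V_{1:k}$, the vector $u=\X_2^\top G_2^{-1}\X_1v$ satisfies $\X_2u=\X_1v$ and $\norm u_2^2=v^\top Qv$. Properties~2 and~3 give $\frac N{4L}\norm{\Sigma^{1/2}v}_2\le4\sqrt{NT}\norm u_2$, that is,
\begin{equation}\label{eq:Q}
Q\succeq\frac N{256L^2T}\,\Sigma_1 .
\end{equation}
Let $e=\X_2\beta_2^*+\xi$ and $\Delta=\hat\beta_1-\beta_1^*$. As in \cite{BMR,LS}, we minimize the norm first over $V_{k+1:p}$ and then over $V_{1:k}$. This gives
\[
\hat\beta_2=\X_2^\top G_2^{-1}(e-\X_1\Delta),\qquad\Delta=(Q+I)^{-1}\big(\X_1^\top G_2^{-1}e-\beta_1^*\big).
\]
The operator $R=Q^{-1/2}\X_1^\top G_2^{-1/2}$ satisfies $RR^\top=I_k$, and
\[
\norm{Q^{1/2}\Delta}_2\le\norm{RG_2^{-1/2}\xi}_2+\norm{G_2^{-1/2}\X_2\beta_2^*}_2+\norm{Q^{-1/2}\beta_1^*}_2 .
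\]
By Property~1 and \eqref{eq:Q}, the second moments of these three terms on $\Omega$ are at most
\[
\frac{8L^2\sigma_\xi^2k}T,\qquad\frac{8L^2N}T\norm{\Sigma_2^{1/2}\beta_2^*}_2^2,\qquad\frac{256L^2T}N\norm{\Sigma_1^{-1/2}\beta_1^*}_2^2 .
\]
Each of these is at most $C(N/T)(r_k^*)^2$. Using \eqref{eq:Q} again, $\E[\norm{\Sigma^{1/2}\Delta}_2^2\one_\Omega]\le C(r_k^*)^2$.

\subsection{The overfitting component}
Since $\sigma_{k+1}\le T/N$,
\[
\norm{\Sigma^{1/2}\hat\beta_2}_2\le\norm{\Sigma_2^{1/2}\X_2^\top G_2^{-1}\xi}_2+\sqrt{T/N}\Big(\norm{G_2^{-1/2}\X_2\beta_2^*}_2+\norm{Q^{1/2}\Delta}_2\Big).
\]
The terms in parentheses have just been bounded. The second moment of the first term on $\Omega$ is at most
\[
\sigma_\xi^2\Big(\frac{8L^2}T\Big)^2\,\E\sum_i\norm{\Sigma_2^{1/2}Z_i}_2^2=64L^4\sigma_\xi^2\,\frac{N\Tr(\Sigma_2^2)}{T^2}.
\]
Together with $\norm{\Sigma^{1/2}\beta_2^*}_2\le r_k^*$, this completes the proof.\qed

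\section{Proof of Theorem~\ref{th:sharp}}
Throughout, $N$ is large. Put $\eta=\zeta/\sqrt{\log N}$, $m=\lceil4/\eta\rceil\le5/\eta$ and $M=\lceil4N/(\gamma m^2)\rceil$. Take an orthonormal system made of vectors $e_{t,a}$, for $t\le m$ and $a\le M$, and vectors $f_j$, for $j\le N^5$. We call the pairs $(t,a)$ \emph{cells}.

With probability $N^{-1/2}$, the vector $\theta$ is a \emph{centre}, and otherwise it is a \emph{leaf}:
\[
\text{centre: }\ \frac1{\sqrt m}\sum_{t\le m}e_{t,a_t},\qquad\qquad\text{leaf: }\ \frac1{\sqrt m}\,e_{t,a}+\sqrt{1-\frac1m}\,f_j .
\]
The indices $a_1,\dots,a_m$ of a centre, and $t,a,j$ of a leaf, are independent and uniform.

\emph{The assumptions.} By Cauchy--Schwarz,
\[
N\norm{\E\theta\theta^\top}_{op}\le\frac{\sqrt N}M+\frac{2N}{m^2M}+\frac2{N^4}\le\gamma .
\]
An inner product exceeds $\eta\ge4/m$ only if two leaves have the same $j$, or two centres share at least five cells. This has probability at most $N^{-5}+(m/M)^5\le N^{-3}$.

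\emph{Poissonization.} Adding vectors can only decrease $\lambda_{\min}$ and increase $\lambda_{\max}$. We may therefore replace the sample size by a Poisson variable with mean $N/2$, which is at most $N$ with probability $1-o(1)$. The numbers of leaves in the cells are then independent Poisson variables with a common mean $\nu\ge\gamma m/10$. They are independent of the centres. With probability $1-o(1)$, all leaves have distinct indices $j$. For every integer $q\ge1$,
\begin{equation}\label{eq:poi}
\bP(\mathrm{Poisson}(\nu)\ge q)\ge\bP(\mathrm{Poisson}(\min(\nu,q))=q)\ge\big(e\max(1,q/\nu)\big)^{-q}.
\end{equation}

\emph{The smallest eigenvalue.} Let $q=\lceil zm\rceil\le2zm$, and call a cell \emph{full} if it contains at least $q$ leaves. By \eqref{eq:poi}, the probability $\rho$ that a cell is full satisfies
\[
\rho^m\ge\exp\big(-10zm^2\log(e+z/\gamma)\big)\ge N^{-1/4}.
\]
In particular $\rho M\ge\sqrt N$. By Chernoff's inequality, with probability $1-o(1)$, for every $t$ at least $\rho M/2$ of the cells $(t,a)$ are full. Given this, the number of centres whose $m$ cells are all full is Poisson with mean at least $\frac12\sqrt N\,2^{-m}N^{-1/4}$. This mean tends to infinity.

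Take such a centre $x$, and $q$ leaves in each of its cells. Let $w$ be the sum of these leaves divided by $\sqrt{mq}$, and put $z'=q/m\ge z$. Then $\inr{x,w}=\sqrt{z'}$ and $\norm w_2^2\le1+z'$. So $G$ has a two-dimensional compression that is dominated by
\[
\begin{pmatrix}1&\sqrt{z'}\\ \sqrt{z'}&1+z'\end{pmatrix}.
\]
This matrix has determinant $1$ and an eigenvalue at least $1+\sqrt{z'}$. Hence $\lambda_{\min}(G)\le1/(1+\sqrt z)$.

\emph{The largest eigenvalue.} Let $q'=\lfloor(\log N)^{9/10}\rfloor$. By \eqref{eq:poi}, each of the $N^{1-o(1)}$ cells contains at least $q'$ leaves with probability $N^{-o(1)}$, independently of the others. So some cell does, with probability $1-o(1)$. Then $\lambda_{\max}(G)\ge q'/m\ge(\log N)^{1/3}$.\qed

\begin{thebibliography}{99}\footnotesize
\bibitem{ALSS} R.~Adamczak, G.~Lecu\'e, Z.~Shang and M.~Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
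\bibitem{BY} Z.~D. Bai and Y.~Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.}, 21, 1993.
\bibitem{BM} D.~Bartl and S.~Mendelson. Random embeddings with an almost Gaussian distortion. \emph{Adv. Math.}, 400, 2022.
\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.
\bibitem{BMR} P.~L. Bartlett, A.~Montanari and A.~Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numer.}, 30, 2021.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BT} J.~Bourgain and L.~Tzafriri. On a problem of Kadison and Singer. \emph{J. Reine Angew. Math.}, 420, 1991.
\bibitem{CD} S.~Chr\'etien and S.~Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. \emph{Statist. Probab. Lett.}, 82,  2012.
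\bibitem{GLS} G.~Gavrilopoulos, G.~Lecu\'e and Z.~Shang. A geometrical analysis of kernel ridge regression and its applications. arXiv:2404.07709, 2024.
\bibitem{GLPT} O.~Gu\'edon, A.~E. Litvak, A.~Pajor and N.~Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. \emph{J. Eur. Math. Soc.}, 19, 2017.
\bibitem{KKT} D.~R. Karger, P.~N. Klein and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42, 1995.
\bibitem{KRM} C.~Kaushik, J.~Romberg and V.~Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.
\bibitem{KV} B.~Klartag and R.~Vershynin. Small ball probability and Dvoretzky's theorem. \emph{Israel J. Math.}, 157, 2007.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
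\bibitem{LS} G.~Lecu\'e and Z.~Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873, 2022.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Oli} R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15, 2010.
\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Tik} K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018.
\bibitem{TroppNorms} J.~A. Tropp. Norms of random submatrices and sparse approximation. \emph{C. R. Math. Acad. Sci. Paris}, 346, 2008.
\bibitem{TroppPaving} J.~A. Tropp. The random paving property for uniformly bounded matrices. \emph{Studia Math.}, 185, 2008.
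\bibitem{TB} A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\end{thebibliography}

\end{document}
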